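# Absorption of wrong labels in a community Hawkes model with interaction heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Node-specific popularity parameters make the community heterogeneous Hawkes independent pairs (CHHIP) model tolerant of wrong community labels. We ask what this tolerance does to the maximum likelihood estimator. The observation window and the known number of communities are fixed, and the number of nodes $N$ grows. The true parameters lie within $O(\sqrt{\log N/N})$ of a nondegenerate degree-corrected model with finitely many activity levels. In this setting, we reduce the profile likelihood to a weighted clique problem and obtain a sharp threshold. Above the threshold, maximum likelihood recovers every label. Below it, the number of errors has exact order $\log N$, and the estimated labels beat the true ones in log-likelihood by $\{\Gamma+o_P(1)\}\log^2N$, where $\Gamma>0$ solves a finite-dimensional variational problem. In particular, maximum likelihood fails to recover the labels of a symmetric two-community block model with a common kernel, although event counts recover them exactly.

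*Key words and phrases:* Community structure; Exact recovery; Hawkes process; Node popularity; Profile likelihood; Weighted clique.

## 1. Introduction

Block models for networks form a hierarchy. The degree-corrected block model (Karrer and Newman (2011)) adds one parameter per node to the stochastic block model. The popularity-adjusted block model (PABM, Sengupta and Chen (2018)) adds one per node and target community. For continuous-time networks, the CHIP model of Arastuie et al. (2020) places an independent Hawkes process with block-level parameters on each dyad. The CHHIP model of Shi and Dai (2022) gives these processes PABM baselines.

In their analysis of an e-mail network, Shi and Dai (2022) observe that CHHIP predicts about equally well under different partitions, whereas CHIP does not. Their explanation is that the parameters of a misclassified node can compensate for its label. This raises a question: *how many wrong labels can the model absorb, and does the likelihood then prefer wrong labels to the true ones?* The question matters most when the extra heterogeneity is weak or absent, as when CHHIP is fitted to data from a smaller model.

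At the previous level of the hierarchy, such overfitting is harmless. Zhao et al. (2012) show that the degree-corrected likelihood remains strongly consistent under a stochastic block model. The theory at the PABM level is less complete.

Sengupta and Chen (2018) prove weak consistency under a detectability condition. Noroozi et al. (2021a,b) give upper bounds on the error proportion of least squares. They also compute the population loss of a wrong partition in a two-block example, which is the closest precursor of our Proposition 1. Yuan et al. (2025) achieve exact recovery by a spectral method when the mean matrix has full rank $K^2$. Dreveton et al. (2025) derive the optimal error rate from single-node tests in which the popularity parameters are held fixed. The consistency theorem of Shi and Dai (2022) concerns a fixed network, a growing window and linearly independent popularity vectors. To our knowledge, the error of the PABM or CHHIP likelihood near the degree-corrected submodel has not been determined.

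We determine it for a fixed window, a known number of communities and finitely many activity levels. First, under an exactly degree-corrected model, $s$ wrong labels between communities with equal kernels cost only order $s^2$ in Kullback–Leibler divergence. Second, throughout a $\sqrt{\log N/N}$ neighborhood of such a model, we expand the profile likelihood as a sum of node weights and dyad weights on the mislabelled nodes. Finally, we solve the resulting clique problem to leading order. This gives the sharp threshold for exact recovery by maximum likelihood, the order of the number of errors below it, and the limit of the likelihood ratio.

In ordinary block models, the failure of exact recovery is explained by individual nodes with misleading neighborhoods (Abbe et al. (2016)). Here the errors are chosen jointly. Our variational problem is related to the formula of Doležal et al. (2017) for cliques in inhomogeneous random graphs, and to the largest average submatrix problem (Gamarnik and Li (2018)).

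Section 2 recalls the model. Section 3 describes absorption and defines the clique problem. Section 4 states the results, Section 5 works out two examples, and Section 6 discusses limitations. All remaining proofs are in the Supplement that follows.

## 2. Background

### 2.1 Notations

Write $[K]=\{1,\dots,K\}$ and $\epsilon_N=\sqrt{\log N/N}$. The Euclidean and maximum norms are $|\cdot|$ and $\|\cdot\|_\infty$. For an array indexed by dyads, $\|x\|^2=\sum_{i<j}|x_{ij}|^2$. The letter $C$ denotes a positive constant that does not depend on $N$ and may change between occurrences. "With high probability" means with probability tending to one as $N\to\infty$.

### 2.2 CHHIP model

A dyad is observed on $[0,T]$, starts with no history, and has intensity $\mu+\alpha\sum_{t_l<t}\exp\{-\beta(t-t_l)\}$. Put $\gamma=(\alpha,\beta)$ and $\vartheta=(\log\mu,\gamma)$. The log-likelihood of events $t_1<\dots<t_n$ is

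$$
\ell(\vartheta)=\sum_{k=1}^n\log\Big[\mu+\alpha\sum_{l<k}\exp\{-\beta(t_k-t_l)\}\Big]-\mu T-\alpha\sum_{k=1}^n\int_0^{T-t_k}\exp(-\beta x)\,dx .
$$

Let $P_\vartheta$ be the law of the dyad and $\mathcal I(\vartheta)$ its Fisher information.

**Lemma 1.** *Uniformly over $\vartheta,\vartheta'$ in a compact box $\mathcal K\subset\mathbb R\times(0,\infty)^2$:*

*(a) $E_\vartheta\exp(n/C)\le C$, and the partial derivatives of $\ell$ of orders one to three are bounded by $C(1+n)$;*

*(b) $\mathcal I$ is continuous and positive definite, and $E_\vartheta\exp[\{\ell(\vartheta')-\ell(\vartheta)\}/2]\le\exp(-|\vartheta-\vartheta'|^2/C)$;*

*(c) $|\vartheta-\vartheta'|^2/C\le \mathrm{KL}(P_\vartheta\|P_{\vartheta'})\le C|\vartheta-\vartheta'|^2$.*

In CHHIP, the undirected dyads are independent. Let $\boldsymbol e\in[K]^N$ be a labelling, $v_{ia}=\log\lambda_{ia}$ the log-popularities, and $\gamma_{ab}=\gamma_{ba}$ the kernel parameters. With $\omega=(v,\gamma)$, dyad $ij$ has parameter

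$$
\vartheta_{ij}(\boldsymbol e,\omega)=(v_{ie_j}+v_{je_i},\ \gamma_{e_ie_j}).
$$

The log-likelihood is $\ell(\boldsymbol e,\omega)=\sum_{i<j}\ell_{ij}\{\vartheta_{ij}(\boldsymbol e,\omega)\}$. As in Shi and Dai (2022), the parameter space $\Theta$ requires all $\lambda_{ia},\alpha_{ab},\beta_{ab}$ to lie in a fixed interval $[m,M]\subset(0,\infty)$.

A *shift* $v_{ia}\mapsto v_{ia}+\chi_{e_ia}$, with $\chi$ antisymmetric, leaves the likelihood unchanged. We do not impose a normalization to remove it.

The profile likelihood is $\ell^*(\boldsymbol e)=\max_{\omega\in\Theta}\ell(\boldsymbol e,\omega)$. Let $\hat{\boldsymbol c}$ be any maximizer of $\ell^*$, with its labels permuted to be closest to the true labelling $\boldsymbol c$. Let $\hat s$ be its number of errors.

## 3. Absorption of wrong labels

### 3.1 Definition

The nodes fall into $R$ groups, unknown to the estimator. Node $i$ belongs to group $r_i$ and community $c_i=c(r_i)$, and group $r$ has activity level $\theta_r>0$ and limiting proportion $\pi_r$. The true parameter $\omega^0$ is

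$$
v^0_{ia}=\log\theta_{r_i}+\tfrac12\log W_{c_ia}+\epsilon_Nh_{r_ia},\qquad \gamma^0_{ab}=\bar\gamma_{ab}+\epsilon_Ng_{ab}. \tag{3.1}
$$

All of $\theta,W,\bar\gamma,h,g$ are fixed. The arrays $W,\bar\gamma,g$ are symmetric, and $W$ has positive entries. When $h=g=0$, the baselines have the degree-corrected form $\theta_{r_i}\theta_{r_j}W_{c_ic_j}$. If also $\theta\equiv1$, this is the undirected CHIP model.

The true dyad parameter $\vartheta^0_{ij}$ equals $\bar\vartheta_{r_ir_j}+O(\epsilon_N)$, where $\bar\vartheta$ is its value at $h=g=0$. Write $\mathcal I_{rr'}=\mathcal I(\bar\vartheta_{rr'})$.

Distinct communities $a,b$ are *twins* if $\bar\gamma_{ak}=\bar\gamma_{bk}$ for every $k$. A labelling $\boldsymbol e$ is *admissible* if each $e_i$ is $c_i$ or a twin of $c_i$. Put $S=\{i:e_i\ne c_i\}$ and $s=|S|$. A node $i\in S$ has *type* $\tau=(r_i,e_i)$, and $\mathcal T$ denotes the finite set of possible types.

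### 3.2 Absorbing parameters

Fix a type $\tau=(r,b)$ and put $a=c(r)$. For $f\in\mathbb R^K$ and a group $r'$ in community $k$, let

$$
d_{r'}(f)=(f_k+h_{r'b}-h_{r'a},\ g_{bk}-g_{ak})\in\mathbb R^3 .
$$

Define

$$
\eta_\tau=\min_f\ \tfrac12\sum_{r'}\pi_{r'}\,d_{r'}(f)^\top\mathcal I_{rr'}\,d_{r'}(f),\qquad \eta_*=\min_{\tau\in\mathcal T}\eta_\tau ,
$$

with $\eta_*=\infty$ if there are no twins. Thus $\eta_\tau$ measures the evidence against the wrong label that the node's own parameters cannot remove. Let $f^\tau$ be the minimizer and $d^\tau_{r'}=d_{r'}(f^\tau)$. The first-order conditions are

$$
\sum_{r':\,c(r')=k}\pi_{r'}(\mathcal I_{rr'}d^\tau_{r'})_1=0,\qquad k\in[K]. \tag{3.2}
$$

For admissible $\boldsymbol e$, obtain $\omega^{\boldsymbol e}=(v^{\boldsymbol e},\gamma^0)$ from $\omega^0$ by giving each node $i$ of type $\tau$ the parameters

$$
v^{\boldsymbol e}_{ik}=v^0_{ik}+\tfrac12\log(W_{ak}/W_{bk})+\epsilon_Nf^\tau_k .
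$$

Direct substitution gives

$$
\vartheta_{ij}(\boldsymbol e,\omega^{\boldsymbol e})-\vartheta^0_{ij}=
\begin{cases}
0,& i,j\notin S,\\
\epsilon_Nd^\tau_{r_j},& i\text{ of type }\tau,\ j\notin S,\\
(\log\kappa_{\tau\tau'},0,0)+O(\epsilon_N),& i,j\text{ of types }\tau,\tau'.
\end{cases} \tag{3.3}
$$

Here, if $\tau$ relabels $a$ as $b$ and $\tau'$ relabels $a'$ as $b'$,

$$
\kappa_{\tau\tau'}=\frac{W_{ab'}W_{a'b}}{W_{aa'}W_{bb'}} .
$$

The dyads distorted at order one are therefore only those joining two mislabelled nodes.

### 3.3 A weighted clique problem

Let $\xi_{ij}=\dot\ell_{ij}(\vartheta^0_{ij})$ be the score. For $i,j$ of types $\tau,\tau'$, define

$$
Y_i=\epsilon_N\sum_{k\ne i}\xi_{ik}^\top d^\tau_{r_k}-\eta_\tau\log N,\qquad
L_{ij}=\ell_{ij}\{\bar\vartheta_{r_ir_j}+(\log\kappa_{\tau\tau'},0,0)\}-\ell_{ij}(\bar\vartheta_{r_ir_j}).
$$

The weight of the labelling is

$$
G(\boldsymbol e)=\sum_{i\in S}Y_i+\sum_{i<j,\ i,j\in S}L_{ij}.
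$$

Let $\psi_{\tau\tau'}(t)=\log E\exp(tL_{ij})$ under $P_{\bar\vartheta_{r_ir_j}}$. The upper-tail rate functions of the two kinds of weights are

$$
J_\tau(y)=\sup_{t\ge0}\{ty-\eta_\tau t(t-1)\},\qquad H_{\tau\tau'}(z)=\sup_{t\ge0}\{tz-\psi_{\tau\tau'}(t)\}.
$$

A *profile* consists of $x_\tau\ge0$, real $y_\tau$, and real $z_{\tau\tau'}=z_{\tau'\tau}$, at which these rates are finite. It describes $x_\tau\log N$ nodes of type $\tau$, with mean node weight $y_\tau\log N$ and mean dyad weights $z_{\tau\tau'}$. It is *feasible* if, for every $A\subset\mathcal T$,

$$
\sum_{\tau\in A}x_\tau J_\tau(y_\tau)+\frac12\sum_{\tau,\tau'\in A}x_\tau x_{\tau'}H_{\tau\tau'}(z_{\tau\tau'})\le\sum_{\tau\in A}x_\tau . \tag{3.4}
$$

Its *mass* and *value* are

$$
\sigma=\sum_\tau x_\tau,\qquad F=\sum_\tau x_\tau y_\tau+\frac12\sum_{\tau,\tau'}x_\tau x_{\tau'}z_{\tau\tau'} .
$$

Let $\Gamma$ be the supremum of $F$ over feasible profiles. Let $\sigma_-$ and $\sigma_+$ be the infimum and supremum of the limit points of the mass along feasible sequences with $F\to\Gamma$.

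## 4. Theoretical analysis

Throughout, $T$, $R$ and the known $K\ge2$ are fixed, the data follow (3.1), and $N\to\infty$.

**Assumption 1.** Every community contains a group, and every $\pi_r$ is positive.

**Assumption 2.** If $a$ and $b$ are twins, then $W_{aa}W_{bb}\ne W_{ab}^2$.

**Assumption 3.** The entries of $\bar\gamma$ lie in $(m,M)$. So do the numbers $\theta_rW_{c(r)k}W_{bk}^{-1/2}$, for all $r,k$ and all $b$ equal to $c(r)$ or a twin of it.

Assumption 2 says that $\kappa_{\tau\tau}\ne1$. If it failed and $h=g=0$, then by (3.3) any number of nodes of one type could be mislabelled at no cost. Assumption 3 places the true and the absorbing parameters inside $\Theta$, and it holds whenever $[m,M]$ is wide enough. Stationarity is not required.

### 4.1 Cost of wrong labels

Let $\mathrm{KL}(\boldsymbol e)$ be the smallest Kullback–Leibler divergence from the true network law to a CHHIP law with labels $\boldsymbol e$ and parameter in $\Theta$.

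**Proposition 1.** *Under Assumptions 1–3, for large $N$:*

*(a) if $\boldsymbol e$ has $s$ errors after the best permutation of its labels, then $\mathrm{KL}(\boldsymbol e)\ge s^2/C-C$;*

*(b) if $h=g=0$ and $\boldsymbol e$ is admissible, then $\mathrm{KL}(\boldsymbol e)\le C|S|^2$;*

*(c) if the data follow CHIP, and CHIP is fitted with the labels in (a), then the divergence is at least $sN/C$.*

Consider CHIP data with a common kernel. An error proportion $p$ then costs order $p^2$ per dyad under CHHIP, but at least order $p$ under CHIP. This gives a precise form to the stability observed by Shi and Dai (2022).

### 4.2 Error of the maximum likelihood estimator

**Theorem 1.** *Under Assumptions 1–3, the following hold with high probability. The estimator $\hat{\boldsymbol c}$ is admissible and $\hat s\le N^{3/5}$. Uniformly over admissible $\boldsymbol e$ with $s\le N^{3/5}$,*

$$
\ell^*(\boldsymbol e)-\ell^*(\boldsymbol c)\ge G(\boldsymbol e)-o(s\log N+s^2).
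$$

*For $\boldsymbol e=\hat{\boldsymbol c}$, equality holds up to an error of the same order.*

Fitting the $NK$ popularity parameters itself raises the log-likelihood by a quantity of order $N$. Theorem 1 shows that this contribution cancels between labellings to within $o(\log^2N)$ when $s=O(\log N)$.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(a) If $\eta_*>4$, and in particular if there are no twins, then $P(\hat s=0)\to1$.*

*(b) If $\eta_*=4$, then $\hat s=o_P(\log N)$.*

*(c) If $\eta_*<4$, then $0<\Gamma<\infty$, $0<\sigma_-\le\sigma_+<\infty$, and*

$$
\frac{\ell^*(\hat{\boldsymbol c})-\ell^*(\boldsymbol c)}{\log^2N}\xrightarrow{P}\Gamma,\qquad
P\Big(\sigma_--\delta\le\frac{\hat s}{\log N}\le\sigma_++\delta\Big)\to1\quad\text{for every }\delta>0 .
$$

If $h=g=0$, every $\eta_\tau$ vanishes. Under an exactly degree-corrected model satisfying the assumptions, maximum likelihood therefore recovers the labels if and only if there are no twins. When twins exist, no fixed contrast in the baselines prevents the failure.

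For $0<\eta_\tau<4$, the number of nodes with $Y_i>0$ has expectation $N^{1-\eta_\tau/4+o(1)}$. Nevertheless, only order $\log N$ nodes are mislabelled, because each pair of errors pays a penalty on its common dyad.

### 4.3 Membership refinement

Absorption also affects local search.

**Proposition 2.** *Under Assumptions 1–3, the following holds with high probability for every admissible $\boldsymbol e$ with $s\le\sqrt N$. The function $\ell(\boldsymbol e,\cdot)$ has an interior local maximizer at which changing any one label, with $\omega$ fixed, lowers the log-likelihood by at least $N/C$. The same loss occurs at every shift of this maximizer that lies in $\Theta$.*

At such a point, a refinement that changes one label at a time, holds the other parameters fixed and never decreases the likelihood corrects none of the errors.

## 5. Two-community examples

Let $K=R=2$, $\theta\equiv1$, $h=0$ and $\bar\gamma_{ab}=(\alpha,\beta)$ for all $a,b$. Take

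$$
W_{11}=W_{22}=\mu\exp(\rho),\qquad W_{12}=\mu\exp(-\rho),\qquad \rho\ne0,
$$

and let Assumptions 1 and 3 hold.

### 5.1 A common kernel

Suppose $g=0$. Let $\mathcal I_\mu$ be the Fisher information for the log-baseline at $(\log\mu,\alpha,\beta)$, and put $D=8\rho^2\mathcal I_\mu$.

**Corollary 1.** *Theorem 2(c) applies to this model. As $\rho\to0$, its constants satisfy $D\sigma_\pm\to9/2$ and $D\Gamma\to27/8$.*

For a small fixed contrast, the estimator therefore makes about $9\log N/(16\rho^2\mathcal I_\mu)$ errors. If $\lambda^*$ denotes the intensity, then $\mathcal I_\mu=E\int_0^T\mu^2/\lambda^*(t)\,dt<\mu T$. Self-excitation thus increases this number relative to a Poisson network with the same baseline.

These errors are avoidable. Let $n_{ia}$ count the events between $i$ and the nodes that $\hat{\boldsymbol c}$ labels $a$. The mean count of a dyad is proportional to its baseline, and the mislabelled nodes contribute only $O_P(\log^2N)$ events to each $n_{ia}$. Bernstein's inequality therefore gives, uniformly in $i$,

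$$
\log(n_{i1}/n_{i2})=\log(\pi_1/\pi_2)+\log(W_{c_i1}/W_{c_i2})+o_P(1).
$$

The two possible limits differ by $4\rho$. Splitting these ratios at their largest gap recovers the partition with high probability.

### 5.2 Nearly equal kernels

Now let $\pi_1=\pi_2=1/2$. Perturb the jump size to $\alpha+\epsilon_Ng_0$ within communities and $\alpha-\epsilon_Ng_0$ between them. Let $\mathcal J_{\rm in}$ and $\mathcal J_{\rm out}$ be the values of

$$
\mathcal I(\vartheta)_{22}-\mathcal I(\vartheta)_{12}^2/\mathcal I(\vartheta)_{11}
$$

at the two limiting dyad laws. Minimizing over $f$ gives $\eta_*=g_0^2(\mathcal J_{\rm in}+\mathcal J_{\rm out})$.

Maximum likelihood recovers all labels when this quantity exceeds $4$, and makes order $\log N$ errors when it is below $4$. The threshold is thus set by a vanishing difference in burstiness. The fixed difference in baselines enters only through the Fisher information.

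## 6. Discussion

Near a degree-corrected model, one mechanism makes CHHIP both insensitive to wrong labels and prone to select them. The proofs use the Hawkes law only through Lemma 1. After the kernel coordinates are deleted, they apply to the static PABM with Poisson edges, in which all communities are twins.

We have not proved that $\sigma_-=\sigma_+$ in general, and we have not decided exact recovery at $\eta_*=4$. Theorem 2 concerns the global maximizer of the exact likelihood, which an EM algorithm need not find. Sparse networks, growing windows and unknown $K$ remain to be studied.

## Supplement

### S1. Preliminaries

**Proof of Lemma 1.** The intensity is at most $C$ times one plus the current count. Hence $n$ is dominated by a Yule process at time $T$, which has a geometric tail. For $j\le 3$, the $j$th derivative in $\beta$ of $\sum_{l<k}\exp\{-\beta(t_k-t_l)\}$ is at most $T^j$ times that sum in modulus. Each event therefore contributes a bounded amount to each derivative of $\ell$. This proves (a).

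Likelihood ratios are at most $\exp\{C(1+n)|\vartheta-\vartheta'|\}$, so we may differentiate locally under the expectation. This gives the Bartlett identities and the continuity of $\mathcal I$.

On the empty path, $\ell=-\mu T$. On a path with one event at $T-t$,

$$
\ell=\log\mu-\mu T-\alpha\int_0^t\exp(-\beta x)\,dx .
$$

These expressions determine $\vartheta$. Their derivatives in the three coordinates are linearly independent functions, so $\mathcal I$ is positive definite.

Near the diagonal, the affinity in (b) is $1-w^\top\mathcal I(\vartheta)w/8+O(|w|^3)$, where $w=\vartheta'-\vartheta$. Away from the diagonal, it is continuous and below one. Compactness gives (b). Jensen's inequality gives the lower bound in (c), and Taylor's formula gives the upper bound. ∎

**Proof of Proposition 1.** We show that, for every $\omega$,

$$
\|\vartheta(\boldsymbol e,\omega)-\vartheta^0\|^2\ge s^2/C-C . \tag{S.1}
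$$

Let $q$ be the largest integer such that some class of $\boldsymbol e$ contains $q$ nodes from each of two communities, say $a$ and $b$. Each class contains more than $q$ nodes of at most one community. If $Kq$ is smaller than every community size, each community has more than $q$ nodes in some class. This matches classes with communities and gives $s\le K^2q$. Otherwise $q\ge N/C$. In both cases $s\le Cq$.

Arrange the $2q$ nodes in pairs $(i_p,i_p')$, with $i_p$ in $a$ and $i'_p$ in $b$. Suppose first that $a$ and $b$ are twins. Write $u$ for log-baselines. For $p<p'$, the contrast

$$
u_{i_pi_{p'}}+u_{i'_pi'_{p'}}-u_{i_pi'_{p'}}-u_{i'_pi_{p'}}
$$

vanishes for the fitted array. For the true array, it equals $\log(W_{aa}W_{bb}/W_{ab}^2)+O(\epsilon_N)$. The contrasts use disjoint dyads, so the left side of (S.1) is at least $q(q-1)/C$.

If $a$ and $b$ are not twins, choose $k$ with $\bar\gamma_{ak}\ne\bar\gamma_{bk}$. Some class contains at least $N/C$ nodes $j$ of community $k$. The dyads $i_pj$ and $i_p'j$ have equal fitted kernels but separated true kernels. Each dyad is used at most twice, so the left side of (S.1) is at least $qN/C$.

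This proves (S.1), and (a) follows from Lemma 1(c). Part (b) follows from (3.3). For (c), any two communities have different rows of $(W,\bar\gamma)$. The argument for non-twins therefore applies with the whole dyad parameter in place of the kernel. ∎

Fix a box $\mathcal K$ large enough for all dyad parameters used below. Put

$$
\nu_{ij}=1+n_{ij},\qquad \mathcal I^0_{ij}=\mathcal I(\vartheta^0_{ij}),\qquad \zeta_{ij}=\ddot\ell_{ij}(\vartheta^0_{ij})+\mathcal I^0_{ij}.
$$

Both $\xi_{ij}$ and $\zeta_{ij}$ are centered, and we set them to zero for $i=j$.

**Lemma S1.** *With high probability:*

*(E1) $\nu_{ij}\le C\log N$ and $\sum_j\nu_{ij}^2\le CN$ for all $i,j$.*

*(E2) Each coordinate $Z$ of $\xi$ or $\zeta$ satisfies $\|Z\|_{\rm op}\le C\sqrt N$ and $|\sum_{j:r_j=r}Z_{ij}|\le C\sqrt{N\log N}$ for all $i,r$.*

*(E3) Uniformly in $i$, $r$ and $\vartheta\in\mathcal K$,*

$$
\sum_{j\neq i:\,r_j=r}\{\ell_{ij}(\vartheta)-\ell_{ij}(\vartheta^0_{ij})\}\le-N|\vartheta-\bar\vartheta_{r_ir}|^2/C+o(N).
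$$

*(E4) For all $\boldsymbol e$ and $\omega\in\Theta$,*

$$
\ell(\boldsymbol e,\omega)-\ell(\boldsymbol c,\omega^0)\le CN\log N-\|\vartheta(\boldsymbol e,\omega)-\vartheta^0\|^2/C .
$$

**Proof.** The first bound in (E1) follows from the exponential tails. The second fails for a given row with probability $O(N^{-2})$, by a fourth-moment bound. Bernstein's inequality gives the row sums in (E2).

For the operator norm, we use Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). A symmetric matrix with independent centered entries of bounded variance and modulus at most $B$ has norm $O(\sqrt N+B\sqrt{\log N})$ with high probability. Apply this after truncating at $C\log N$ and recentering.

For (E3), use Bernstein's inequality and Lemma 1(c) on a fixed finite grid. Extend to $\mathcal K$ by Lemma 1(a) and (E1), and let the mesh tend to zero.

For (E4), take all labellings and a grid of mesh $N^{-2}$ in $\Theta$. There are at most $\exp(CN\log N)$ points. Apply Markov's inequality and Lemma 1(b) at each point, and extend by the same Lipschitz bound. ∎

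From now on we work on this event and take $N$ large.

**Lemma S2.** *Suppose each class of $\boldsymbol e$ has at least $N/C$ nodes in $U\subset[N]$. Every direction $w=(p,q)$ in the coordinates $(v,\gamma)$ has a shift, of size $O(\|p\|_\infty)$, after which*

$$
|w|_*^2:=N\sum_{i\in U}|p_i|^2+N^2|q|^2\le C\sum_{i<j,\ i,j\in U}|\vartheta_{ij}(\boldsymbol e,w)|^2 .
$$

**Proof.** Let $N_a$ be the size of class $a$ in $U$. On a diagonal block,

$$
\sum_{i<j}(p_{ia}+p_{ja})^2\ge(N_a-2)\sum_ip_{ia}^2 .
$$

For $a\ne b$, choose the shift that makes the mean of $p_{ib}$ over class $a$ equal to the mean of $p_{ja}$ over class $b$. The cross term is then nonnegative, so

$$
\sum_{i,j}(p_{ib}+p_{ja})^2\ge N_b\sum_ip_{ib}^2+N_a\sum_jp_{ja}^2 .
$$

Finally, each $q_{ab}$ occurs on order $N^2$ dyads. ∎

### S2. Proof of Theorem 1

**Lemma S3.** *Fix a small $\delta>0$. Then $\hat{\boldsymbol c}$ is admissible and $\hat s\le C\sqrt{N\log N}$. After a shift, the fitted parameter is within $\delta$ of $\omega^{\hat{\boldsymbol c}}$ in maximum norm. Likewise, after the shift of Lemma S2, the maximizer of $\ell(\boldsymbol c,\cdot)$ is within $\delta$ of $\omega^0$.*

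**Proof.** By (E4), the fitted array is within squared distance $CN\log N$ of $\vartheta^0$. Then (S.1) bounds $\hat s$. Apply Lemma S2 to the set $U$ of correctly labelled nodes. After a bounded shift, the fitted parameter $(\hat v,\hat\gamma)$ satisfies

$$
\sum_{j\in U}|\hat v_j-v_j^0|^2+N|\hat\gamma-\gamma^0|^2\le C\log N . \tag{S.2}
$$

Call $i$ *bad* if its label is neither $c_i$ nor a twin of it, or if $\|\hat v_i-v^{\hat{\boldsymbol c}}_i\|_\infty>\delta$. There are $O(\sqrt{N\log N})$ bad nodes. Give every bad node its true label and the parameter $v_i^0$. By Assumption 3, the resulting parameter lies in $\Theta$. We compare likelihoods along the row of a bad node $i$.

By (E1), dyads joining $i$ to bad or mislabelled nodes contribute $o(N)$ to the change. On the other dyads $ij$, replace $(\hat v_j,\hat\gamma)$ by $(v_j^0,\gamma^0)$. By (S.2), (E1) and Cauchy–Schwarz, this costs $O(\sqrt{N\log N})$, both before and after the modification.

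The modified row then has the true parameters. The original row has parameters

$$
(\hat v_{ic_j}+v^0_{j\hat c_i},\ \gamma^0_{\hat c_ic_j}),
$$

which depend on $j$ only through $r_j$. For at least one group, they differ from the truth by at least $\delta/C$. If the label is inadmissible, the kernel differs; otherwise the baseline differs, by (3.3).

By (E3), the modification gains at least $\delta^2N/C-o(N)$ per bad node. Maximality therefore excludes bad nodes. The same argument applies with the labels fixed at $\boldsymbol c$. ∎

Let $\mathcal N_{\boldsymbol e}\subset\Theta$ be the closed maximum-norm ball of a small fixed radius $\delta_0$ around $\omega^{\boldsymbol e}$. Put

$$
\mathcal D(\boldsymbol e,\omega)=N^{-1}|\nabla_v\ell(\boldsymbol e,\omega)|^2+N^{-2}|\nabla_\gamma\ell(\boldsymbol e,\omega)|^2 .
$$

**Lemma S4.** *Let $\boldsymbol e$ be admissible with $s\le N^{3/5}$, and let $\omega,\omega'\in\mathcal N_{\boldsymbol e}$. If $w$ is $\omega'-\omega$ after the shift of Lemma S2 with $U=[N]$, then*

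$$
\ell(\boldsymbol e,\omega')-\ell(\boldsymbol e,\omega)\le\mathcal D(\boldsymbol e,\omega)^{1/2}|w|_*-|w|_*^2/C .
$$

**Proof.** Directional derivatives depend on $w=(p,q)$ only through $w_{ij}=\vartheta_{ij}(\boldsymbol e,w)$, so they are unaffected by the shift. The second derivative at any point of $\mathcal N_{\boldsymbol e}$ is $\sum_{i<j}w_{ij}^\top\ddot\ell_{ij}w_{ij}$.

Replace the argument of $\ddot\ell_{ij}$ by $\vartheta^0_{ij}$. We have $|w_{ij}|^2\le C(|p_i|^2+|p_j|^2+|q|^2)$. By (3.3) and (E1), the error is therefore at most

$$
C(\delta_0+\epsilon_N+s\log N/N)|w|_*^2 .
$$

The part $-\mathcal I^0_{ij}$ contributes at most $-|w|_*^2/C$, by Lemma S2.

In the part containing $\zeta_{ij}$, products $p_{ie_j}p_{je_i}$ contribute $O(\sqrt N|p|^2)$, by the operator norm bound. All other products are multiplied by row sums of $\zeta$ over a class of $\boldsymbol e$. These sums are $O(\sqrt{N\log N}+s\log N)=o(N)$. Hence this part is $o(|w|_*^2)$.

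Choose $\delta_0$ small and apply Taylor's formula. ∎

Write the shifted maximizer of $\ell(\boldsymbol c,\cdot)$ as $\tilde\omega=\omega^0+(\Delta,\Delta')$. By Lemma S3, $\|\Delta\|_\infty=o(1)$ and $\tilde\omega$ is interior, so the gradient vanishes there. Let $\xi^u$ be the first coordinate of $\xi$.

**Lemma S5.** *With high probability,*

$$
|\Delta|\le C,\qquad |\Delta'|\le CN^{-1/2},\qquad \|\Delta\|_\infty\le C\epsilon_N,\qquad \max_{i,a}\Big|\sum_j\xi^u_{ij}\Delta_{ja}\Big|\le C\sqrt{\log N}.
$$

**Proof.** The operator norm bound gives $\mathcal D(\boldsymbol c,\omega^0)\le CN$. Lemma S4 then gives the first two claims.

Fix $j,a$, and let sums over $k$ run over $k\ne j$ with $c_k=a$. Put

$$
I_{ja}=\sum_k(\mathcal I^0_{jk})_{11},\qquad \xi^+_{ja}=\sum_k\xi^u_{jk},\qquad D_{jk}=(\Delta_{ja}+\Delta_{kc_j},\Delta'_{c_ja}).
$$

The number $I_{ja}$ has order $N$ and depends on $j$ only through $r_j$. Expanding the likelihood equation for $v_{ja}$ gives

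$$
I_{ja}\Delta_{ja}=\xi^+_{ja}-\sum_k\{\mathcal I^0_{jk}(\Delta_{kc_j},\Delta'_{c_ja})\}_1+\sum_k(\zeta_{jk}D_{jk})_1+O\Big(\sum_k\nu_{jk}|D_{jk}|^2\Big). \tag{S.3}
$$

By (E1) and (E2), the right side is $O(\sqrt{N\log N})+o(N)|\Delta_{ja}|$. This proves the third claim.

The second term in (S.3) equals $\phi_{r_ja}+O(\epsilon_N)$ for some numbers $\phi_{ra}=O(\sqrt N)$. As a vector in $j$, the third term has norm $O(\sqrt{N\log N})$, by (E2). The last term is $O(N\epsilon_N|\Delta_{ja}|+\sqrt{\log N})$, so it obeys the same norm bound. Thus

$$
\Delta_{ja}=(\xi^+_{ja}+\phi_{r_ja}+\mathrm{rem}_{ja})/I_{ja},\qquad |\mathrm{rem}|\le C\sqrt{N\log N}.
$$

In $\sum_j\xi^u_{ij}\Delta_{ja}$, the $\phi$ part is $O(\sqrt{\log N})$ by (E2). The remainder part has the same bound, by Cauchy–Schwarz.

For the first part, we leave out node $i$. Remove the summand $\xi^u_{ij}$ from $\xi^+_{ja}$ if it is present. This changes the sum by at most $\sum_j(\xi^u_{ij})^2/I_{ja}=O(1)$. The resulting weights are independent of row $i$. On the event of Lemma S1, they have Euclidean norm $O(1)$ and maximum $O(\epsilon_N)$.

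The conditional Bernstein inequality bounds the weighted sum by $C\sqrt{\log N}$, outside an event of probability $O(N^{-2})$. A union bound over $i,a$ completes the proof. ∎

**Proof of Theorem 1.** Let $\boldsymbol e$ be admissible with $1\le s\le N^{3/5}$, and put $\tilde\omega^{\boldsymbol e}=\omega^{\boldsymbol e}+(\Delta,\Delta')$. We prove that, uniformly,

$$
\ell(\boldsymbol e,\tilde\omega^{\boldsymbol e})-\ell^*(\boldsymbol c)=G(\boldsymbol e)+o(s\log N+s^2),\qquad
\mathcal D(\boldsymbol e,\tilde\omega^{\boldsymbol e})=o(s\log N+s^2). \tag{S.4}
$$

The first relation gives the lower bound in the theorem. By Lemma S4, maximizing over $\mathcal N_{\boldsymbol e}$ gains at most $C\mathcal D$. By Lemma S3, that maximum equals $\ell^*(\boldsymbol e)$ when $\boldsymbol e=\hat{\boldsymbol c}$. So (S.4) suffices.

*The value.* The arrays of $(\boldsymbol e,\tilde\omega^{\boldsymbol e})$ and $(\boldsymbol c,\tilde\omega)$ agree on dyads that avoid $S$. A dyad inside $S$ contributes $L_{ij}+O(\epsilon_N\log N)$ to the difference of log-likelihoods.

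Let $i\in S$ have type $\tau$, and let $j\notin S$. The second array equals $\vartheta^0_{ij}+D_{ij}$, and the first exceeds it by $B_{ij}$, where

$$
D_{ij}=(\Delta_{ic_j},0,0)+\varrho'_{ij},\qquad B_{ij}=\epsilon_Nd^\tau_{r_j}+\varrho_{ij},
$$

$$
\varrho'_{ij}=(\Delta_{jc_i},\Delta'_{c_ic_j}),\qquad
\varrho_{ij}=(\Delta_{je_i}-\Delta_{jc_i},\ \Delta'_{e_ic_j}-\Delta'_{c_ic_j}).
$$

All these vectors are $O(\epsilon_N)$, and $\sum_j(|\varrho_{ij}|^2+|\varrho'_{ij}|^2)\le C$. With $\ddot\ell_{ij}$ evaluated at $\vartheta^0_{ij}$, the dyad contributes

$$
\xi_{ij}^\top B_{ij}+\tfrac12B_{ij}^\top\ddot\ell_{ij}(B_{ij}+2D_{ij})+O(\nu_{ij}\epsilon_N^3).
$$

Sum this expression over all $j\ne i$. Including the terms with $j\in S$ costs $O(s\epsilon_N\log N)$.

Lemma S5 and (E2) give $\sum_j\xi_{ij}^\top\varrho_{ij}=O(\sqrt{\log N})$. Quadratic terms containing $\varrho$ or $\varrho'$ sum to $O(\epsilon_N\sqrt N)=O(\sqrt{\log N})$. By (E2), the definition of $\eta_\tau$, and (3.2),

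$$
\tfrac12\epsilon_N^2\sum_j(d^\tau_{r_j})^\top\ddot\ell_{ij}d^\tau_{r_j}=-\{\eta_\tau+o(1)\}\log N,\qquad
\sum_{j:c_j=k}(\ddot\ell_{ij}d^\tau_{r_j})_1=o(N). \tag{S.5}
$$

The second relation makes the terms containing $\Delta_{ic_j}$ sum to $o(\log N)$. Row $i$ therefore contributes $Y_i+o(\log N+s)$. This proves the first part of (S.4).

*The gradient.* Subtract the gradient at $(\boldsymbol c,\tilde\omega)$, which is zero. For $j\notin S$, the derivative in $v_{ja}$ is

$$
\sum_{i\in S}(1_{\{e_i=a\}}-1_{\{c_i=a\}})\xi^u_{ij}+O(s\epsilon_N\log N).
$$

By the operator norm bound, these derivatives contribute $O(s+s^2\epsilon_N^2\log^2N)$ to $\mathcal D$.

For $i\in S$, the derivative in $v_{ia}$ is

$$
\sum_{j\notin S:\,c_j=a}(\ddot\ell_{ij}B_{ij})_1+O(N\epsilon_N^2+s\log N)=o(\sqrt{N\log N})+O(s\log N),
$$

by (S.5). These derivatives contribute $o(s\log N)+O(s^3\log^2N/N)$.

Only dyads meeting $S$ affect the derivatives in $\gamma$. By (E1) and (E2), those derivatives are $O(s\sqrt{N\log N}+s^2\log N)$, so they contribute $o(s^2)$. Since $s\le N^{3/5}$, the second part of (S.4) follows. ∎

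### S3. Proof of Theorem 2

If there are no twins, Lemma S3 proves the result. Assume that $\mathcal T$ is nonempty.

*Step 1: the variational problem.* Take $A=\mathcal T$ in (3.4), and use the definitions of $J$ and $H$. For every $t>0$ at which the $\psi_{\tau\tau'}$ are finite,

$$
tF\le\sum_\tau x_\tau\{1+\eta_\tau t(t-1)\}+\frac12\sum_{\tau,\tau'}x_\tau x_{\tau'}\psi_{\tau\tau'}(t). \tag{S.6}
$$

Each $L_{ij}$ is a log-likelihood ratio, so $\psi_{\tau\tau'}(1/2)\le0$. The inequality is strict when $\tau=\tau'$, by Assumption 2. Hence $F\le2\sigma-\sigma^2/C$. It follows that $\Gamma<\infty$ and $\Gamma/2\le\sigma_-\le\sigma_+<\infty$.

Suppose $\eta_\tau<4$, and use only type $\tau$. If $\eta_\tau>0$, choose $y>0$ with $J_\tau(y)=(y+\eta_\tau)^2/(4\eta_\tau)<1$, take $z$ equal to the mean of $L$, and take $x$ small. If $\eta_\tau=0$, take $y=0$, any $z>0$ with $H_{\tau\tau}(z)<\infty$, and $x$ small. Such a $z$ exists because $L$ is nonconstant and $E\exp(L)=1$. In both cases the profile is feasible and $F>0$, so $\Gamma>0$.

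The rates are convex and vanish at the means $-\eta_\tau$ and $EL$. Moving $(y,z)$ a fraction $\delta$ of the way to these means therefore multiplies the left side of (3.4) by at most $1-\delta$. We call this operation *shrinking*. It preserves the mass and replaces $F$ by $(1-\delta)F+O\{\delta(\sigma+\sigma^2)\}$.

*Step 2: the number of errors.* Let $Y_i^\circ$ be $Y_i$ with a fixed set of $o(N)$ summands deleted. Taylor expansion of the cumulants gives, uniformly for bounded $t$,

$$
\log E\exp(tY_i^\circ)=\{\eta_\tau t(t-1)+o(1)\}\log N . \tag{S.7}
$$

For a given $\boldsymbol e$, delete from the $Y_i$ the dyads inside $S$, and call the resulting weight $G^\circ$. By (E1), $G-G^\circ=O(s^2\epsilon_N\log N)=o(s^2)$. The terms of $G^\circ$ are independent.

The density of the true dyad law relative to the limiting law is $\exp\{O(\epsilon_N\nu_{ij})\}$. Cauchy–Schwarz therefore gives $E\exp(L_{ij}/2)=\exp\{\psi_{\tau\tau'}(1/2)\}+O(\epsilon_N)$. At least $s^2/C-s$ pairs in $S$ have equal types. Consequently,

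$$
\log E\exp(G^\circ/2)\le-\{\eta_*/4-o(1)\}s\log N-s^2/C .
$$

There are at most $(KN)^s$ labellings with $s$ errors. Fix $\delta>0$. By Markov's inequality and a union bound, with high probability,

$$
G(\boldsymbol e)\le(2-\eta_*/2+\delta)s\log N-s^2/C
$$

for all admissible $\boldsymbol e$ with $1\le s\le N^{3/5}$. Since $\ell^*(\hat{\boldsymbol c})\ge\ell^*(\boldsymbol c)$, Theorem 1 gives (a) and (b). It also gives $\hat s\le C\log N$ with high probability in every case.

*Step 3: the upper bound.* We use the following form of Chernoff's bound. Suppose $\log E\exp(tZ)\le\Psi(t)+a$ on an interval of nonnegative $t$ containing zero, where $\Psi(0)=0$ and $a\ge0$. Let $\Psi^*$ be the conjugate of $\Psi$ over that interval. The set $\{\Psi^*>w\}$ is a union of nested half-lines, so

$$
P\{\Psi^*(Z)>w\}\le\exp(a-w),\qquad E\exp\{\Psi^*(Z)/(1+\delta)\}\le C_\delta\exp(a). \tag{S.8}
$$

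Consider an admissible labelling with $s\le C\log N$, having $s_\tau$ nodes of type $\tau$. Let $y_\tau\log N$ be their mean node weight. Let $\bar L_{\tau\tau'}$ be the mean weight of the $q_{\tau\tau'}$ dyads joining types $\tau$ and $\tau'$. For $A\subset\mathcal T$, let $S_A$ be the set of nodes with types in $A$. We claim that, with high probability, for all these labellings and all $A$,

$$
\sum_{\tau\in A}s_\tau J_\tau(y_\tau)\log N+\sum_{\{\tau,\tau'\}\subset A}q_{\tau\tau'}H_{\tau\tau'}(\bar L_{\tau\tau'})\le(1+4\delta)|S_A|\log N . \tag{S.9}
$$

The second sum includes $\tau=\tau'$, and empty averages are omitted.

To prove the claim, fix $S_A$ and its types. Delete the dyads inside $S_A$ from the node weights, which changes each weight by $o(1)$. By (E2), the $y_\tau$ are bounded, so the suprema defining $J_\tau$ can be restricted to a fixed bounded interval. If $\eta_\tau=0$, the node weights vanish identically.

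On (E1), replacing the laws of the dyads inside $S_A$ by their limits changes probabilities by a factor $\exp\{O(\epsilon_N\log^3N)\}\le2$. The terms of (S.9) are now independent. By (S.7) and (S.8), their sum exceeds $(1+3\delta)|S_A|\log N$ with probability at most $N^{-\{1+\delta-o(1)\}|S_A|}$, for $\delta\le1$. Summing over the at most $(KN)^{|S_A|}$ choices proves the claim.

Set $x_\tau=s_\tau/\log N$ and $z_{\tau\tau'}=\bar L_{\tau\tau'}$ for $\tau\neq\tau'$. On the diagonal, set

$$
z_{\tau\tau}=(1-1/s_\tau)\bar L_{\tau\tau}+EL/s_\tau .
$$

For absent types, use the means. Convexity and (S.9) give (3.4) with its right side multiplied by $1+4\delta$. The value of this profile is $G/\log^2N+o(1)$.

After shrinking, we obtain a feasible profile of mass $s/\log N$ whose value satisfies

$$
G(\boldsymbol e)/\log^2N\le F+C\delta . \tag{S.10}
$$

*Step 4: the lower bound.* Fix a feasible profile and discard the types with $x_\tau=0$. Constants in this step may depend on the profile. After shrinking, at a cost $O(\delta)$ in value, (3.4) holds with its right side multiplied by $1-4\delta$. Write $J_\tau$ for $J_\tau(y_\tau)$.

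We first construct tilted dyad laws, using the truncation from the proof of Cramér's theorem (Dembo and Zeitouni (1998, Theorem 2.2.3)). For a pair of types, let

$$
\psi_{n_0}(t)=\log E\{\exp(tL)1_{\{n\le n_0\}}\}.
$$

Since $H(z)<\infty$, we have $z\le\operatorname{ess\,sup}L$. For all large $n_0$, the function $t(z-\delta)-\psi_{n_0}(t)$ therefore attains its maximum over $t\ge0$ in a fixed compact interval. These maxima decrease to $H(z-\delta)\le H(z)$.

Let $Q$ have density $\exp\{tL-\psi_{n_0}(t)\}1_{\{n\le n_0\}}$ at the maximizing $t$. Then $E_QL\ge z-\delta$, and the divergence $k_{\tau\tau'}$ of $Q$ from the limiting law equals that maximum. Both $L$ and the log-density are bounded on the support of $Q$.

For large $n_0$, it follows that

$$
\frac12\sum_{\tau,\tau'}x'_\tau x'_{\tau'}k_{\tau\tau'}\le\sum_\tau x'_\tau(1-J_\tau-3\delta) \tag{S.11}
$$

at every vertex $x'$ of the box $\prod_\tau[0,x_\tau]$. The difference between the two sides is convex in each coordinate. Hence (S.11) holds throughout the box.

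Create $\lfloor x_\tau\log N\rfloor$ slots of type $\tau$, and let $s$ be the total number of slots. Give each slot its own pool of $\lfloor N/\log^2N\rfloor$ nodes from the appropriate group, with all pools disjoint.

Delete from the node weights all dyads with both ends in the union of the pools. By Bernstein's inequality, with high probability this changes every weight by $O(\sqrt{\log N})$. The resulting weights $Y_i^\circ$ are independent of each other and of the dyads between pools.

For $\eta_\tau>0$, (S.7) and the Gärtner–Ellis theorem (Dembo and Zeitouni (1998, Theorem 2.3.6)) give

$$
P\{Y_i^\circ\ge(y_\tau-\delta)\log N\}\ge N^{-J_\tau-o(1)} .
$$

For $\eta_\tau=0$, this is immediate because $y_\tau\le0$. By a binomial tail bound, with high probability every pool $k$ contains at least $q_k=\lceil N^{1-J_{\tau_k}-\delta}\rceil$ nodes meeting this condition. Condition on the weights $Y^\circ_i$, and retain exactly $q_k$ such nodes in pool $k$.

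Choose one retained node per slot. For a set $V$ of slots, let $\mathcal R_V$ be the density of the product of the laws $Q$, relative to the true law, on the chosen dyads within $V$. Let $\mathcal R$ be this density for all slots. Call the choice *good* if

$$
\sum L_{ij}\ge\frac12\sum_{\tau,\tau'}x_\tau x_{\tau'}(z_{\tau\tau'}-2\delta)\log^2N
$$

and, for every $V$,

$$
\log\mathcal R_V\le\sum_{k\in V}(1-J_{\tau_k}-2\delta)\log N . \tag{S.12}
$$

Under the laws $Q$, (S.11) bounds the mean of $\log\mathcal R_V$ by $\sum_{k\in V}(1-J_{\tau_k}-3\delta)\log N+o(1)$. There are at most $|V|^2/2$ bounded independent summands. By Hoeffding's inequality, (S.12) fails with probability at most $\exp(-\log^2N/C_\delta)$.

There are only $2^s=N^{O(1)}$ sets $V$, and the first condition also holds with probability tending to one. So a given choice is good with $Q$-probability $1-o(1)$.

Let $Z$ be the sum of $\mathcal R1_{\rm good}$ over all choices. Then $EZ=\{1-o(1)\}\prod_kq_k$.

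Two choices that agree exactly on $V$ share only the dyads within $V$. Bound one copy of $\mathcal R_V$ by (S.12), and integrate the remaining densities to one. This gives

$$
\frac{EZ^2}{\prod_kq_k^2}\le\sum_V\prod_{k\in V}\frac{N^{1-J_{\tau_k}-2\delta}}{q_k}\le(1+N^{-\delta})^s\to1 .
$$

Thus $P(Z>0)\ge(EZ)^2/EZ^2\to1$. A good choice defines an admissible labelling with $s=O(\log N)$ and $G\ge(F-C\delta)\log^2N$.

*Step 5: conclusion.* Theorem 1 and Steps 2–4 show that $\{\ell^*(\hat{\boldsymbol c})-\ell^*(\boldsymbol c)\}/\log^2N\to\Gamma$ in probability.

By (S.10), with high probability $\hat s/\log N$ is the mass of a feasible profile of value at least $\Gamma-C\delta$. Since $\delta$ is arbitrary, the definition of $\sigma_\pm$ gives the rest of (c). ∎

### S4. Proofs of Proposition 2 and Corollary 1

**Proof of Proposition 2.** For $s\le\sqrt N$, (S.4) gives $\mathcal D(\boldsymbol e,\tilde\omega^{\boldsymbol e})=o(N)$. By Lemma S4, a maximizer over $\mathcal N_{\boldsymbol e}$ has a shift within $o(1)$ of $\omega^{\boldsymbol e}$ in maximum norm. This point is an interior local maximizer.

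At this point, every dyad parameter outside $S\times S$ is within $o(1)$ of the truth. So the log-likelihood of every row is within $o(N)$ of its value at the truth.

Change the label of node $i$ from $b$ to $b'$. If these communities are not twins, the kernel changes by an amount bounded away from zero on a positive fraction of the row.

If they are twins, allow an arbitrary bounded shift $\chi$. The log-baseline of dyad $ij$, for $j\notin S$, changes by

$$
\tfrac12\log(W_{c_jb'}/W_{c_jb})+\chi_{c_jb'}-\chi_{c_jb}+o(1).
$$

The values for $c_j=b'$ and $c_j=b$ differ by $\tfrac12\log(W_{bb}W_{b'b'}/W_{bb'}^2)+o(1)$. By Assumption 2, at least one of them is bounded away from zero.

In both cases, (E3) gives a loss of at least $N/C$. The dyads with $j\in S$ contribute only $O(s\log N)$. ∎

**Proof of Corollary 1.** Here $\eta_\tau=0$ and $\log\kappa_{\tau\tau'}=\pm4\rho$. By Lemma 1 and Taylor expansion, $\psi_{\tau\tau'}(t)/D\to t(t-1)$ locally uniformly as $\rho\to0$.

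For the lower bound, use one type with $y=0$, $z=D/3$ and $x=2/H(z)$. Concavity in $t$ gives $H(z)/D\to4/9$. Hence $DF=Dx^2z/2\to27/8$.

For the upper bound, take feasible profiles with $F\ge0$. Inequality (S.6) at $t=1/2$ gives $D\sigma\le8+o(1)$. Along a subsequence on which $D\sigma\to X$, (S.6) gives

$$
\limsup DF\le\inf_{t>0}\Big\{\frac Xt+\frac{X^2}2(t-1)\Big\}=\sqrt2X^{3/2}-\frac{X^2}2 .
$$

The right side has the unique maximizer $X=9/2$, with value $27/8$. Both limits follow. ∎
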